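\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[margin=30truemm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\COP}{\mathcal{COP}}

\title{A one-iteration proof of the convergence guarantee of an inexact subgradient algorithm for copositive programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this paper, we simplify the proof of the convergence theorem of Nishijima, Poirion, and Takeda for an inexact subgradient algorithm for convex semi-infinite and copositive programming problems.
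Their proof assumes that all iterates fail and derives a descent estimate for each of two update rules.
We instead select the iteration at which the squared distance to an optimal solution decreases least, and show that this iteration succeeds.
The argument expands a single square and uses the subgradient inequality at a single iterate.
The assumptions, the constants, and the conclusions are unchanged.
We also shorten the proof of their sufficient condition for a matrix not to be completely positive, and improve its threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}
Copositive programming is linear optimization over the matrices whose quadratic forms are nonnegative on the nonnegative orthant.
It can express standard quadratic programming~\cite{BDd+2000} and a broad class of mixed-binary quadratic problems~\cite{Burer2009}.
Copositivity amounts to one linear inequality for each point of a simplex, and deciding whether one of these inequalities is violated is NP-hard~\cite{MK1987}.
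It is therefore useful to have algorithms that tolerate an inexact search for the most violated one.

Switching subgradient methods, which go back to Polyak~\cite{Polyak1967}, are suited to this purpose.
They follow a subgradient of the objective when the current point is nearly feasible, and a subgradient of a violated constraint otherwise.
Beck et al.~\cite{BBG+2010} and Bayandina et al.~\cite{BDG+2018} analyzed mirror descent versions, and Wei, Haskell, and Zhao~\cite{WHZ2020} treated semi-infinite constraints by sampling.
Nesterov~\cite[Equation~(3.2.24)]{Nesterov2018} gave a version that needs no bound on the diameter of the domain; see Chewi~\cite[Section~6.2]{Chewi2026} for a recent exposition of subgradient methods with functional constraints.

Nishijima, Poirion, and Takeda~\cite{NPT2025} extended Nesterov's version to inexactly solved subproblems.
Their main theorem~\cite[Theorem~3.4]{NPT2025} says that an approximate solution of accuracy $\epsilon$ in the objective is found in any $N \ge L^2R^2/\epsilon^2$ iterations, where $L$ bounds the subgradients and $R$ is the initial distance to the optimal set.
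To prove it, they suppose that no iterate is satisfactory, show for each update rule that the squared distance to an optimal solution then drops by more than $\epsilon^2/L^2$, and add these estimates to reach a contradiction.

In this paper, we prove the same statement (Theorem~\ref{thm:main}) by choosing the iteration first and looking at the functions afterwards.
For any sequence whatsoever, one of $N$ consecutive steps lowers the squared distance by at most $R^2/N$.
This gives one scalar inequality (Lemma~\ref{lem:one}), which shows both that the chosen step is a step on the objective and that the objective is within $\epsilon$ of the optimal value there.
Nothing needs to be proved about the other $N-1$ iterations.

The ingredients are classical, and our contribution lies in the order in which they are used.
The squared distance is the usual potential for subgradient and perceptron methods~\cite{Polyak1969,BT2026}, and taking the smallest term of a telescoping sum is a common device.
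The closest idea known to us is Nesterov's analysis of the method without functional constraints~\cite[Section~3.2]{Nesterov2018}, which first bounds the smallest of the normalized inner products $\langle d_k,x_k-x^*\rangle/\norm{d_k}$ and only then passes to function values.
Bayandina et al.~\cite[Theorem~5]{BDG+2018} use that idea for the objective steps of a switching method, but still estimate every constraint step.
Here the distinction between the two kinds of steps is postponed as well.

The remaining sections are arranged as follows.
Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:SIP} states the algorithm, proves the theorem, and compares the proof with earlier ones.
Section~\ref{sec:COPP} derives the consequences for copositive programming, including a short proof of the test for complete positivity in \cite[Theorem~4.8]{NPT2025}.
Section~\ref{sec:conclusion} gives a summary.

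\section{Preliminaries}\label{sec:preliminaries}
We write $[N]$ for $\{1,\dots,N\}$.
Throughout, $V$ is a finite-dimensional real inner product space with norm $\norm{\cdot}$.
If $S\subseteq V$ is non-empty, closed, and convex, then $P_S(y)$ is the point of $S$ nearest to $y$, and $\dist(y,S) := \norm{y-P_S(y)}$.
The only result that we take from the literature is the textbook inequality
\begin{equation}
\norm{P_S(y)-z} \le \norm{y-z} \quad \text{for all $y\in V$ and $z\in S$}; \label{eq:proj}
\end{equation}
see, e.g., \cite{Nesterov2018}.
For a convex function $f\colon V\to(-\infty,+\infty]$ that is finite at $x$, the set $\partial f(x)$ consists, by definition, of the vectors $d$ that satisfy the \emph{subgradient inequality}
\begin{equation}
f(x)-f(z) \le \langle d,x-z\rangle \quad \text{for all $z\in V$}. \label{eq:subgrad}
\end{equation}

The space $\calS^n$ of real symmetric $n\times n$ matrices carries the trace inner product and the Frobenius norm $\norm{\cdot}_{\rm F}$.
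Its zero matrix is $\bm{O}$ and its all-ones matrix is $\bm{E}$.
The simplex $\Delta^{n-1}$ is the set of nonnegative vectors in $\bbR^n$ whose entries sum to $1$.
A matrix $\bm{A}\in\calS^n$ is \emph{copositive}, written $\bm{A}\in\COP^n$, if $\bm{\delta}^\top\bm{A}\bm{\delta}\ge 0$ for every nonnegative $\bm{\delta}$, or equivalently for every $\bm{\delta}\in\Delta^{n-1}$.
It is \emph{completely positive} if it is a finite sum of matrices $\bm{a}\bm{a}^\top$ with $\bm{a}$ nonnegative.

\section{Convergence of the inexact subgradient algorithm for convex semi-infinite programming problems}\label{sec:SIP}
We work with the problem
\begin{equation}
\begin{aligned}
&\minimize_{x\in S} && f(x)\\
&\text{subject to} && g(x;\bm{\delta}) \le 0 \text{ for all $\bm{\delta}\in\Delta$}
\end{aligned}\label{prob:SIP}
\end{equation}
under the hypotheses of \cite[Assumption~3.1]{NPT2025}, which can be grouped as follows.

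\begin{assumption}\label{asm:SIP}
\leavevmode
\begin{enumerate}[(a)]
\item The set $S\subseteq V$ is non-empty, closed, and convex, and the set $\Delta\subseteq\bbR^n$ is non-empty and compact.
\item The functions $f$ and $g(\cdot;\bm{\delta})$, $\bm{\delta}\in\Delta$, map $V$ to $(-\infty,+\infty]$ and are closed and convex.
At each point of $S$ they are finite and have subgradients, and all these subgradients have norm at most a constant $L>0$.
\item For each $x\in S$, the function $g(x;\cdot)$ is continuous on $\Delta$.
\item Problem~\eqref{prob:SIP} attains its optimal value $f^*$.
\end{enumerate}
\end{assumption}

The optimal set $S^*$ is the intersection of $S$ with sublevel sets of closed convex functions, so it is closed and convex.
The constraint violation at $x\in S$ is measured by $G(x) := \max_{\bm{\delta}\in\Delta} g(x;\bm{\delta})$.

\begin{algorithm}[t]
\caption{The inexact subgradient algorithm of \cite{NPT2025}}
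\label{alg}
\begin{description}
\item[Input:] $x_1\in S$ and $\epsilon>0$.
\item[For $k=1,2,\dots$:] Choose $\bm{\delta}_k\in\Delta$, intended as an approximate maximizer of $g(x_k;\cdot)$.
\begin{enumerate}[(i)]
\item If $g(x_k;\bm{\delta}_k)\le\epsilon$, set $h_k := \epsilon$ and choose $d_k\in\partial f(x_k)$.
\item If $g(x_k;\bm{\delta}_k)>\epsilon$, set $h_k := g(x_k;\bm{\delta}_k)$ and choose $d_k\in\partial_x g(x_k;\bm{\delta}_k)$.
\end{enumerate}
Set $y_k := x_k - h_kd_k/\norm{d_k}^2$ and $x_{k+1} := P_S(y_k)$.
\end{description}
\end{algorithm}

Algorithm~\ref{alg} is the method under study.
The update is left undefined in \cite{NPT2025} when $d_k=0$, and we set $y_k := x_k$ in that case.
After $N$ iterations, the output is $x_{k^*}$, where $k^*$ is any minimizer of $f(x_k)$ over
\begin{equation*}
I_N := \{k\in[N] \mid g(x_k;\bm{\delta}_k)\le\epsilon\}.
\end{equation*}
The error made in the $k$th subproblem is $\xi_k := G(x_k)-g(x_k;\bm{\delta}_k)$.

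The following lemma selects the one iteration that we examine.
It makes no use of $f$, $g$, or the rules (i) and (ii), and holds for arbitrary numbers $h_k$ and arbitrary vectors $d_k$ of norm at most $L$.

\begin{lemma}\label{lem:one}
For every $z\in S$ and every positive integer $N$, some $k\in[N]$ satisfies
\begin{equation*}
h_k\bigl(2\langle d_k,x_k-z\rangle-h_k\bigr) \le \frac{L^2\norm{x_1-z}^2}{N}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $r_j := \norm{x_j-z}$.
The $N$ differences $r_j^2-r_{j+1}^2$, $j\in[N]$, sum to at most $r_1^2$, so the smallest of them, say the $k$th, is at most $r_1^2/N$.
If $d_k=0$, the claim is trivial.
Otherwise, expanding $\norm{y_k-z}^2$ and applying \eqref{eq:proj} gives
\begin{equation*}
h_k\bigl(2\langle d_k,x_k-z\rangle-h_k\bigr)
= \norm{d_k}^2\bigl(r_k^2-\norm{y_k-z}^2\bigr)
\le \norm{d_k}^2\bigl(r_k^2-r_{k+1}^2\bigr)
\le \frac{L^2r_1^2}{N}. \qedhere
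\end{equation*}
\end{proof}

The next statement contains both Lemma~3.3 and Theorem~3.4 of \cite{NPT2025}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:SIP}, run Algorithm~\ref{alg} for $N\ge 1$ iterations, where
\begin{equation}
N \ge \frac{L^2\dist(x_1,S^*)^2}{\epsilon^2}. \label{eq:N}
\end{equation}
Then $I_N\neq\emptyset$, and the output satisfies
\begin{equation*}
f(x_{k^*}) \le f^*+\epsilon \quad\text{and}\quad G(x_{k^*}) \le \epsilon+\xi_{k^*}.
\end{equation*}
In particular, if $\alpha\ge 0$ and $\xi_k\le\alpha\epsilon$ for all $k\in[N]$, then $G(x_{k^*})\le(1+\alpha)\epsilon$.
\end{theorem}

\begin{proof}
Take $k$ from Lemma~\ref{lem:one} with $z := P_{S^*}(x_1)$, and put $a := \langle d_k,x_k-z\rangle$.
By \eqref{eq:N},
\begin{equation}
h_k(2a-h_k) \le \epsilon^2. \label{eq:key}
\end{equation}
Under rule (ii), Inequality~\eqref{eq:subgrad} and $g(z;\bm{\delta}_k)\le 0$ would give $a\ge h_k>\epsilon$, and hence $h_k(2a-h_k)\ge h_k^2>\epsilon^2$.
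Thus rule (i) was used, so $k\in I_N$ and $h_k=\epsilon$.
Now \eqref{eq:key} reads $a\le\epsilon$, and \eqref{eq:subgrad} yields
\begin{equation*}
f(x_{k^*})-f^* \le f(x_k)-f(z) \le a \le \epsilon.
\end{equation*}
Lastly, $G(x_{k^*})-\xi_{k^*}=g(x_{k^*};\bm{\delta}_{k^*})\le\epsilon$ because $k^*\in I_N$.
\end{proof}

Table~\ref{tab:compare} compares this proof with the two earlier patterns of argument.
The proof in \cite[Lemma~3.3]{NPT2025} is already elementary, but it establishes strict descent along the whole run.
That requires one chain of inequalities for each rule.
It also requires a failure hypothesis on all of $I_N$, since a step taken from a satisfactory point may move away from $S^*$.
The proof in \cite[Theorem~1]{BDG+2018} concerns a mirror descent variant with $h_k=\epsilon$ under both rules and an averaged output.
It avoids the failure hypothesis, but it keeps weighted sums over the two kinds of steps and must preserve a strict inequality to conclude that an objective step occurs.
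In the proof above, the selection of $k$ needs no descent property, and the two rules meet only in the scalar inequality \eqref{eq:key}.

\begin{table}[tbp]
\centering
\small
\caption{Structure of three proofs of $O(\epsilon^{-2})$ bounds for switching subgradient methods.}
\label{tab:compare}
\begin{tabular}{llll}
\hline
 & \cite[Lemma~3.3]{NPT2025} & \cite[Theorem~1]{BDG+2018} & This paper\\
\hline
Iterates at which \eqref{eq:subgrad} is used & All & All & One\\
Distance estimate stated per rule & Yes & Yes & No\\
Failure hypothesis on the run & Yes & No & No\\
Weighted sums & No & Yes & No\\
Strict inequalities are summed & Yes & Yes & No\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The same argument gives a better objective bound when \eqref{eq:N} is strict.
Once $h_k=\epsilon$ is known, solving the inequality of Lemma~\ref{lem:one} for $a$ gives
\begin{equation*}
f(x_{k^*})-f^* \le \frac{\epsilon}{2}+\frac{L^2\dist(x_1,S^*)^2}{2N\epsilon}
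\end{equation*}
for every positive integer $N$ that satisfies \eqref{eq:N}.
\end{remark}

\begin{remark}
Examining only one iteration loses nothing in the iteration count.
This can be seen from a variant of the standard worst-case example in \cite[Section~3.2]{Nesterov2018}.
Let $L,R,\epsilon>0$ and $1\le N<L^2R^2/\epsilon^2$, and put $b := R/\sqrt{N}$, so that $b>\epsilon/L$.
Take $S=[-b,\infty)^N$ and $g\equiv 0$, let $f(x)$ be $L$ times the largest coordinate of $x$, and start at the origin.
The only optimal solution is $(-b,\dots,-b)$, which lies at distance $R$ and has value $f^*=-Lb$.
At each iteration $k\in[N]$, the algorithm may take $d_k$ to be $L$ times the $k$th unit vector, which changes the $k$th coordinate from $0$ to $-\epsilon/L$.
Then $f(x_k)=0>f^*+\epsilon$ for all $k\in[N]$.
\end{remark}

\section{Application to copositive programming problems}\label{sec:COPP}
We now specialize Theorem~\ref{thm:main} to two problems considered in \cite[Section~4]{NPT2025}.
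Because $\bm{\delta}^\top\bm{E}\bm{\delta}=1$ on $\Delta^{n-1}$, every $\bm{X}\in\calS^n$ and $\eta\in\bbR$ satisfy
\begin{equation}
\max_{\bm{\delta}\in\Delta^{n-1}}\bigl(-\bm{\delta}^\top\bm{X}\bm{\delta}\bigr)\le\eta
\iff \bm{X}+\eta\bm{E}\in\COP^n. \label{eq:shift}
\end{equation}
This is the observation behind the copositive formulation of standard quadratic programming by Bomze et al.~\cite{BDd+2000}.

\subsection{General copositive programming problems}
Let $\bm{c}\in\bbR^m$, and let $\bm{A}(\bm{x}) := \bm{A}_0+\sum_{i=1}^m x_i\bm{A}_i$ with $\bm{A}_0,\dots,\bm{A}_m\in\calS^n$.
Consider minimizing $\bm{c}^\top\bm{x}$ over a closed convex set $S\subseteq\bbR^m$ subject to $\bm{A}(\bm{x})\in\COP^n$, and suppose that the minimum is attained.
This is Problem~\eqref{prob:SIP} with $\Delta=\Delta^{n-1}$ and $g(\bm{x};\bm{\delta})=-\bm{\delta}^\top\bm{A}(\bm{x})\bm{\delta}$.
Each number $\bm{\delta}^\top\bm{A}_i\bm{\delta}$ is a convex combination of entries of $\bm{A}_i$.
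Hence, as noted in \cite[Section~4.1]{NPT2025}, Assumption~\ref{asm:SIP} holds for any $L>0$ with
\begin{equation*}
L^2 \ge \max\left\{\bm{c}^\top\bm{c},\ \sum_{i=1}^m\max_{p,q\in[n]}(\bm{A}_i)_{pq}^2\right\}.
\end{equation*}
If $N$ satisfies \eqref{eq:N} and all subproblem errors are at most $\alpha\epsilon$, then Theorem~\ref{thm:main} and \eqref{eq:shift} give
\begin{equation*}
\bm{c}^\top\bm{x}_{k^*}\le f^*+\epsilon
\quad\text{and}\quad
\bm{A}(\bm{x}_{k^*})+(1+\alpha)\epsilon\bm{E}\in\COP^n.
\end{equation*}

\subsection{Testing complete positivity of a matrix}
Let $\bm{C}\in\calS^n$ with $\norm{\bm{C}}_{\rm F}=1$.
As in Badenbroek and de Klerk~\cite{Bd2022} and \cite[Section~4.2]{NPT2025}, we minimize $\langle\bm{C},\bm{X}\rangle$ over the copositive matrices in the unit ball.
This is Problem~\eqref{prob:SIP} with $\Delta=\Delta^{n-1}$ and
\begin{equation}
S=\{\bm{X}\in\calS^n \mid \norm{\bm{X}}_{\rm F}\le 1\},\quad
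f(\bm{X})=\langle\bm{C},\bm{X}\rangle,\quad
g(\bm{X};\bm{\delta})=-\bm{\delta}^\top\bm{X}\bm{\delta}. \label{eq:CP}
\end{equation}
The last assertion of the next theorem is \cite[Theorem~4.8]{NPT2025}.
The proof given there projects the output onto $\COP^n$ and invokes a distance bound from \cite{HS2010}.
The shift in \eqref{eq:shift} replaces both steps.

\begin{theorem}\label{thm:CP}
Run Algorithm~\ref{alg} on the data \eqref{eq:CP} from $\bm{X}_1=\bm{O}$ for $N\ge 1/\epsilon^2$ iterations, with $\xi_k\le\alpha\epsilon$ for all $k\in[N]$, where $\alpha\ge 0$.
Then $I_N\neq\emptyset$, and $\bm{C}$ is not completely positive if
\begin{equation}
\langle\bm{C},\bm{X}_{k^*}\rangle < -(1+\alpha)\epsilon\langle\bm{C},\bm{E}\rangle. \label{eq:test}
\end{equation}
In particular, this conclusion holds if $\langle\bm{C},\bm{X}_{k^*}\rangle<-n(1+\alpha)\epsilon$.
\end{theorem}

\begin{proof}
The feasible set is compact and contains $\bm{O}$, and the gradients $\bm{C}$ and $-\bm{\delta}\bm{\delta}^\top$ have norm at most $1$.
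So Theorem~\ref{thm:main} applies with $L=1$ and $\dist(\bm{O},S^*)\le 1$.
By \eqref{eq:shift}, the matrix $\bm{W} := \bm{X}_{k^*}+(1+\alpha)\epsilon\bm{E}$ is copositive, and \eqref{eq:test} says that $\langle\bm{C},\bm{W}\rangle<0$.
A representation $\bm{C}=\sum_i\bm{a}_i\bm{a}_i^\top$ with nonnegative $\bm{a}_i$ would instead give $\langle\bm{C},\bm{W}\rangle=\sum_i\bm{a}_i^\top\bm{W}\bm{a}_i\ge 0$.
The last assertion follows from $\langle\bm{C},\bm{E}\rangle\le\norm{\bm{C}}_{\rm F}\norm{\bm{E}}_{\rm F}=n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of Nishijima, Poirion, and Takeda, with its original assumptions and constants, by examining only the iteration of least progress toward an optimal solution.
A constraint step always makes too much progress to be that iteration, and so does an objective step from a point whose objective error exceeds $\epsilon$.
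For the test of complete positivity, adding a multiple of the all-ones matrix to the output gives an explicit certificate and a threshold at least as good as the original one.

\end{document}
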